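\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\Hn}{\mathcal{H}^{n}}
\newcommand{\He}{\mathcal{H}^{n}_{\varepsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Number of Pyramidal Polytopes Needed to Cover the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monic Hurwitz polynomials of degree $n\ge3$ form a non-convex set, which is usually approximated from inside by stable polytopes or other convex sets. We determine, up to logarithmic factors, how many such sets are needed to cover all polynomials with bounded roots and stability radius at least $\eps$. For pyramids with $n+1$ vertices the answer is $\eps^{-\lfloor n/3\rfloor}$. It is attained by pyramids whose vertices are obtained from the apex by changing a single factor. For arbitrary convex sets the answer is $\eps^{-\lfloor 2n/5\rfloor/2}$.
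\end{abstract}

\section{Introduction}

Let $n\ge 3$. We identify the real polynomial
\begin{equation}\label{poly}
a(s)=a_1+a_2s+\dots+a_ns^{n-1}+s^n
\end{equation}
with the point $(a_1,\dots,a_n)^T\in\mathbb{R}^n$. A polynomial is stable if its roots have negative real parts, and a set is stable if its members are. Write $\Hn$ for the set of stable polynomials (\ref{poly}), and define
\[
\He=\{a\in\Hn:\ \operatorname{dist}(a,\mathbb{R}^n\setminus\Hn)\ge\eps,\ \text{all roots of $a$ lie in }|s|\le1\}.
\]
The unit disc is only a normalization, since rescaling $s$ acts linearly on the coefficients.

The set $\Hn$ is not convex. For example, $s^3+s^2+s+\frac12$ and $s^3+3s^2+3s+\frac{17}{2}$ are stable, while their midpoint $s^3+2s^2+2s+\frac92$ is not. Several kinds of stable convex sets have therefore been constructed for controller design, in continuous or discrete time. They include polytopes and cones \cite{N,NBA}, ellipsoids \cite{HPAS}, and semialgebraic regions \cite{HSK,HL}. Unions of polyhedra are used in \cite{MDB}.

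By a \emph{pyramid} we mean the convex hull of $n+1$ affinely independent points $a^0,\dots,a^n$. We call it a \emph{factor pyramid} if $a^0$ is a stable product of real factors of degree one or two, and every other vertex is obtained by replacing one factor with another monic polynomial of the same degree. Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu \cite{DEB} constructed factor pyramids with stable interior from the factors $s^2+\alpha_js+\alpha_j$. Their vertices $a^1,\dots,a^n$ lie on the stability boundary, which we do not require.

In this note we ask how many pyramids it takes to fill the stability region, and whether anything is lost by changing one factor at a time. Let $P_n(\eps)$ be the least number of pyramids with stable interior that cover $\He$. Let $K_n(\eps)$ be the least number of stable convex sets that cover $\He$; this is a relative form of the convexity number of a set \cite{C}. Put $L=\log(1/\eps)$. We prove that there is $C=C(n)$ such that, for all small $\eps$,
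\begin{equation}\label{main}
L^{-C}\le \frac{P_n(\eps)}{\eps^{-\lfloor n/3\rfloor}}\le L^{C},
\qquad
L^{-C}\le \frac{K_n(\eps)}{\eps^{-\lfloor 2n/5\rfloor/2}}\le L^{C}.
\end{equation}
The upper bound for $P_n$ is attained by factor pyramids. The lower bound for $K_n$ applies to every method of convex inner approximation. The first exponents are
\[
\begin{array}{c|cccccccc}
n&3&4&5&6&7&8&9&10\\ \hline
\text{pyramids}&1&1&1&2&2&2&3&3\\
\text{convex sets}&1/2&1/2&1&1&1&3/2&3/2&2
\end{array}
\]
For comparison, a uniform grid of stable cubes gives the exponent $n$. We know of no earlier lower bounds for $P_n$ or $K_n$. The exact powers of $L$ are not determined here.

Below, $A\lesssim B$ and $A=O(B)$ mean $|A|\le CB$ with $C$ depending only on $n$. The Lebesgue measure of a set $Z$ is $|Z|$.

\section{Coverings of $\He$}

Let $a$ be a monic stable polynomial, possibly complex, with roots $-\sigma_k+i\nu_k$. Its \emph{phase}
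\[
\theta_a(\omega)=\sum_k\arctan\frac{\omega-\nu_k}{\sigma_k}\qquad(\omega\in\mathbb{R})
\]
is a continuous argument of $a(i\omega)$. We use the bounded phase lemma \cite{BCK} in the following form.

\begin{lemma}\label{phase}
{\rm(i)} Let $X$ be a set of monic stable complex polynomials of degree $n$. If $|\theta_a-\theta_b|<\pi$ on $\mathbb{R}$ for all $a,b\in X$, then $\operatorname{conv}X$ is stable.

{\rm(ii)} If $a,b\in\Hn$ lie in the closure of a convex subset of $\Hn$, then $|\theta_a-\theta_b|\le\pi$ on $\mathbb{R}$.
\end{lemma}

\begin{proof}
(i) The values at $i\omega$ of finitely many members of $X$ lie in an open half-plane whose boundary contains $0$. So no member of the connected set $\operatorname{conv}X$ has an imaginary root.

(ii) For real $a,b$ the difference $\theta_a-\theta_b$ vanishes at $0$. If it equals $\pm\pi$ at $\omega$, some member of $[a,b]$ vanishes at $i\omega$. This proves the claim inside the convex set, and it extends to the closure by continuity.
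\end{proof}

Let $a\in\He$, and let $a=f_1\cdots f_N$ be its factorization into monic real irreducible factors. Then $N\ge2$. Number the roots so that, for $j\le N$, the root $-\sigma_j+i\nu_j$ belongs to $f_j$ and $\nu_j\ge0$. In this section $j,l$ range over $1,\dots,N$, and $k,m$ range over all $n$ roots. Put
\[
D_{km}=\sigma_k+\sigma_m+|\nu_k-\nu_m|,\qquad d_j=\min_{l\ne j}D_{jl}.
\]
The numbers $D_{km}$ satisfy the triangle inequality, and $D_{jl}\le3$.

\begin{lemma}\label{margin}
We have $\sigma_j\gtrsim\eps$ for all $j$. If $f_j$ is quadratic, then $\sigma_j\prod_{l\ne j}D_{jl}\gtrsim\eps$.
\end{lemma}

\begin{proof}
Put $g=a/f_j$. If $f_j$ is linear, then $sg$ is unstable and lies within $O(\sigma_j)$ of $a$.

Let $f_j=s^2+2\sigma_js+y^2$, where $0<y\le1$ and $0\le y-\nu_j\le\sigma_j$. Let $\rho$ be the remainder of $a$ modulo $s^2+y^2$. Since $\rho(iy)=2i\sigma_jy\,g(iy)$, both coefficients of $\rho$ have modulus at most $2\sigma_j|g(iy)|$. The polynomial $a-\rho$ is unstable, so $\eps\lesssim\sigma_j|g(iy)|$. Finally, $|f_l(iy)|\le2(\sigma_l+|y-\nu_l|)\le2D_{jl}$ for $l\ne j$.
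\end{proof}

We now construct two neighbourhoods of $a$. Fix a threshold $\eta\in(0,1]$, to be chosen later, and put
\[
S=\{j:\ f_j\text{ is quadratic and }\sigma_j\le\eta\},\qquad u_j=\min(\sigma_j,\eta).
\]
The roots of the factors in $S$ are called \emph{sliding}, because we shall let them move far along the imaginary axis. For $j\in S$ define
\[
w_j=\min(d_j,\sigma_j+\nu_j),\quad
\tau_j=\frac{\sigma_j}{w_j}+\sum_{l\ne j}\frac{u_l}{D_{jl}},\quad
h_j=\frac{\sigma_j}{\tau_j},\quad
\Lambda_j=\frac{w_j}{h_j}.
\]
Then $w_j\ge\sigma_j$, $\tau_j\le n$ and $\Lambda_j\ge1$. For $j\notin S$ put $w_j=h_j=u_j$. Conjugate roots receive the same parameters. For a sliding root we have $\sum_{m\ne k}u_m/D_{km}\le2\tau_k$. For all $k\ne m$ the definitions give
\begin{equation}\label{rel}
u_k/n\le h_k\le w_k\le D_{km},\qquad h_ku_m\le2u_kD_{km}.
\end{equation}

Let $\mathcal{B}(\kappa,w)$ be the set of monic complex polynomials whose roots $-\sigma'_k+i\nu'_k$ can be numbered so that
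\[
|\sigma_k'-\sigma_k|\le\kappa u_k,\qquad|\nu_k'-\nu_k|\le\kappa w_k\qquad(k=1,\dots,n).
\]
Define $\mathcal{B}(\kappa,h)\subset\mathcal{B}(\kappa,w)$ in the same way, with $h_k$ in place of $w_k$. We write $\mathcal{B}_{\mathbb R}$ when the real roots of $a$ are required to stay real and its conjugate pairs to stay conjugate. One such numbering is fixed for each member.

\begin{lemma}\label{local}
There are $\kappa,\kappa_1>0$, depending only on $n$, with the following properties.

{\rm(i)} $\mathcal{B}_{\mathbb R}(\kappa,w)$ is covered by $O\big(\prod_{j\in S}\Lambda_j^{1/2}\big)$ stable convex sets.

{\rm(ii)} $\mathcal{B}_{\mathbb R}(\kappa_1,h)$ is covered by $2^n$ stable factor pyramids.
\end{lemma}

\begin{proof}
\emph{Comparison of phases.} Let $\kappa\le1/16$ and $b\in\mathcal{B}(\kappa,w)$. Write $\theta_b-\theta_a=\sum_k\psi_k$, where $\psi_k$ is the change in the $k$th arctangent, and put $\rho_k(\omega)=\sigma_k+|\omega-\nu_k|$. With $\rho=\sigma+|y|$, the function $\varphi=\arctan(y/\sigma)$ satisfies
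\[
|\varphi_\sigma|+\rho|\varphi_{\sigma y}|\lesssim1/\rho,\qquad
|\varphi_y|+\rho|\varphi_{yy}|\lesssim\sigma/\rho^2 .
\]
If $\rho_k\ge w_k/4$, then $\rho_k$ changes by at most one half of its value when the root is moved. The mean value theorem then gives
\begin{equation}\label{psi}
|\psi_k|+\rho_k|\psi_k'|\lesssim\kappa\Big(\frac{u_k}{\rho_k}+\frac{\sigma_kw_k}{\rho_k^2}\Big)\lesssim\kappa\frac{u_k}{\rho_k}\le\kappa .
\end{equation}
The second step holds because $u_k$ equals $\sigma_k$ or $w_k$.

If $\sigma_k<w_k/4$, which happens only for sliding roots, call $J_k=\{\omega:|\omega-\nu_k|<w_k/4\}$ a \emph{window}. Outside the windows, (\ref{psi}) holds for all $k$. On $J_k$ we have $\rho_k<w_k/2$, and so for $m\ne k$
\[
\rho_m\ge D_{km}-\rho_k>D_{km}/2\ge\max(w_k,w_m)/2 .
\]
Thus (\ref{psi}) applies on $J_k$ to every term of $\beta_k^b=\sum_{m\ne k}\psi_m$. We can therefore fix $\kappa$ so small that $|\theta_b-\theta_a|<1$ outside the windows, and
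\begin{equation}\label{beta}
|\beta_k^b|+w_k|(\beta_k^b)'|<\frac{\tau_k}{2n}\le\frac12\qquad\text{on }J_k .
\end{equation}

Let $b,c\in\mathcal{B}(\kappa,w)$ have $k$th roots $-\sigma'+i\nu'$ and $-\sigma''+i\nu''$, and let $\omega\in J_k$. Then
\[
\theta_b-\theta_c=A+\beta_k^b-\beta_k^c,\qquad
A=\arctan\frac{\omega-\nu'}{\sigma'}-\arctan\frac{\omega-\nu''}{\sigma''},
\]
and $\beta_k^b-\beta_k^c<1$. Unless $\nu'<\omega<\nu''$, we have $A<\pi/2$. If $\nu'<\omega<\nu''$, put $t=\nu''-\nu'$. Then
\[
A\le\pi-2\arctan\frac{\sigma_k}{2t}\le\pi-\min\Big(1,\frac{\sigma_k}{2t}\Big).
\]
Consequently $\theta_b-\theta_c<\pi$ on $J_k$ provided that
\begin{equation}\label{key}
\beta_k^b(\omega)-\beta_k^c(\omega)<\frac{\sigma_k}{2t}\qquad\text{for }\nu'<\omega<\nu''.
\end{equation}

\emph{Proof of} (i). For every $j\in S$ that has a window, give $b\in\mathcal{B}_{\mathbb R}(\kappa,w)$ the label
\[
\lambda_j(b)=\beta_j^b(\nu_j')-\tau_j\frac{\nu_j'-\nu_j}{w_j}\in[-\tau_j,\tau_j].
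\]
Split this range into $O(\Lambda_j^{1/2})$ intervals of length less than $\tau_j\Lambda_j^{-1/2}=(\sigma_j\tau_j/w_j)^{1/2}$. Put two polynomials in the same class if, for each $j$, their labels lie in the same interval. For $b,c$ in one class, the derivative bound in (\ref{beta}) gives
\begin{align*}
\beta_j^b(\omega)-\beta_j^c(\omega)
&\le\beta_j^b(\nu')-\beta_j^c(\nu'')+\frac{\tau_jt}{2w_j}
=\lambda_j(b)-\lambda_j(c)-\frac{\tau_jt}{2w_j}\\
&<\sqrt{\frac{\sigma_j\tau_j}{w_j}}-\frac{\tau_jt}{2w_j}\le\frac{\sigma_j}{2t}.
\end{align*}
This is (\ref{key}). We may interchange $b$ and $c$, and phases of real polynomials are odd, so $|\theta_b-\theta_c|<\pi$ everywhere. By Lemma \ref{phase} each class has a stable convex hull.

\emph{Proof of} (ii). For $b,c\in\mathcal{B}(\kappa,h)$ we have $t\le2\kappa h_k\le\sigma_k/(2\tau_k)$, so (\ref{key}) follows from (\ref{beta}). Hence
\begin{equation}\label{hull}
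\operatorname{conv}\mathcal{B}(\kappa,h)\ \text{ is stable.}
\end{equation}
Let $\kappa_1\le1/40$. The implied constants below do not depend on $\kappa_1$. Choose $a^0\in\mathcal{B}_{\mathbb R}(\kappa_1,h)$ with roots $r_k$ such that
\begin{equation}\label{sep}
|r_k-r_m|\gtrsim\kappa_1\max(u_k,u_m)\qquad(k\ne m).
\end{equation}
To see that this is possible, choose $r_1,\dots,r_N$ independently and uniformly in their permitted rectangles or real segments. By (\ref{rel}), each event $|r_k-r_m|<c_0\kappa_1\max(u_k,u_m)$ has probability $O(c_0)$. For a small $c_0$ all these events can be avoided.

Any $b\in\mathcal{B}_{\mathbb R}(\kappa_1,h)$ has roots $r_k+z_k$ with $|\re z_k|\le2\kappa_1u_k$ and $|\im z_k|\le2\kappa_1h_k$. By partial fractions,
\[
\frac{b(s)}{a^0(s)}=1-\sum_k\frac{\xi_k}{s-r_k},\qquad
\xi_k=z_k\prod_{m\ne k}(1-\zeta_{km}),\qquad\zeta_{km}=\frac{z_m}{r_k-r_m}.
\]
We claim that
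\begin{equation}\label{zeta}
|\zeta_{km}|\lesssim1,\qquad|\im\zeta_{km}|\lesssim u_k/h_k .
\end{equation}
Write $D=D_{km}$. Suppose first that $|r_k-r_m|<D/10$. The corresponding roots of $a$ are then within $D/5$ of each other, so $\sigma_k,\sigma_m\gtrsim D$. Hence $h_k\lesssim u_k$ and $h_m\lesssim u_m$, and (\ref{zeta}) follows from (\ref{sep}).

Suppose next that $|r_k-r_m|\ge D/10$. Then $|\zeta_{km}|\lesssim h_m/D\le1$, which settles the claim if the $k$th root is not sliding. If it is sliding, then $\sigma_k=u_k$, and (\ref{rel}) gives $h_m\sigma_k\le2u_mD$. Also $h_m\sigma_m\le u_mD$, since $u_m$ equals $h_m$ or $\sigma_m$. Therefore
\[
|\im\zeta_{km}|\lesssim\frac{u_m}{D}+\frac{h_m(\sigma_k+\sigma_m)}{D^2}\lesssim\frac{u_m}{D}\lesssim\frac{u_k}{h_k},
\]
and (\ref{zeta}) is proved. It follows that $|\re\xi_k|\le C_1\kappa_1u_k$ and $|\im\xi_k|\le C_1\kappa_1h_k$, where $C_1=C_1(n)$.

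The numbers $\re\xi_j$, together with $\im\xi_j$ for quadratic $f_j$, are affine coordinates on $\mathbb{R}^n$ with origin $a^0$. Thus $b$ lies in the cross-polytope whose vertices have a single nonzero coordinate, $\re\xi_j=\pm nC_1\kappa_1u_j$ or $\im\xi_j=\pm nC_1\kappa_1h_j$. Each vertex differs from $a^0$ in one factor only, so the coordinate hyperplanes cut the cross-polytope into $2^n$ factor pyramids.

For a linear factor, a vertex is obtained by moving $r_j$ by $\xi_j$. For a quadratic factor, it is the midpoint of two complex polynomials: in one $r_j$ is moved by $2\xi_j$, and in the other $\bar r_j$ is moved by $2\bar\xi_j$. Take $\kappa_1(1+2nC_1)\le\kappa$. Then all these polynomials lie in $\mathcal{B}(\kappa,h)$, and the pyramids are stable by (\ref{hull}).
\end{proof}

\begin{theorem}\label{upper}
There is $C=C(n)$ such that, for small $\eps$, the set $\He$ is covered by at most $L^C\eps^{-\lfloor n/3\rfloor}$ stable factor pyramids, and also by at most $L^C\eps^{-\lfloor2n/5\rfloor/2}$ stable convex sets.
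\end{theorem}

\begin{proof}
Put $\gamma=1$ for pyramids and $\gamma=1/2$ for convex sets, and let
\begin{equation}\label{q}
q=\Big\lfloor\frac{n}{2+\gamma}\Big\rfloor,\qquad\text{so that}\quad0\le n-(2+\gamma)q\le2 .
\end{equation}
In both cases we must obtain the bound $L^C\eps^{-\gamma q}$.

\emph{Choice of the threshold.} Let $a\in\He$. Order the unordered pairs $\{j,l\}$ by the value of $D_{jl}$, breaking ties arbitrarily. Let $\{j,j^*\}$ be the first pair containing $j$. Then $D_{jj^*}=d_j$, and every cycle of the map $j\mapsto j^*$ has length two. A cycle consisting of two quadratic factors is called a \emph{twin}.

Write each twin as $(j,l)$ with $\sigma_j\le\sigma_l$. Put $d=D_{jl}$, and let $D$ be the least $D_{jj'}$ over the factors $j'\ne j,l$, with $D=3$ if $N=2$. Then $D\ge d$, and $D_{lj'}\ge D/2$ by the triangle inequality. Define
\[
e_l=\min(1,\sigma_lD/d).
\]
Since $\sigma_l\le d$ and $D\le3$, this is within a factor $3$ of $\sigma_lD/d$. For each quadratic factor that is not the second member of a twin put $e_j=\sigma_j$. In all cases $\sigma_j\le e_j\le1$.

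Rank the quadratic factors by increasing $e_j$, with the first member of a twin before the second. Let $\eta$ be the value $e_j$ of rank $q+1$, and let $\eta=1$ if there is no such rank. By Lemma \ref{margin}, $\eta\gtrsim\eps$.

\emph{Counting.} The \emph{type} of $a$ consists of the degrees of $f_1,\dots,f_N$, the set $S$, the map $j\mapsto j^*$, and the integer parts of the binary logarithms of $\eta$, $\sigma_j$, $\sigma_j+\nu_j$ and $D_{jl}$. By Lemma \ref{margin} there are at most $L^C$ types. Fix one. Within it, the numbers $u_j,w_j,h_j,d_j,\Lambda_j$ are determined up to bounded factors.

Divide the space of the coordinates $\sigma_j,\nu_j$ by a grid whose steps are small constant multiples of $u_j,w_j$. We count the boxes that contain a polynomial of our type.
\begin{itemize}
\item[-] A factor outside $S$ has $O(1/\eta)$ choices for $\sigma_j$. If it is quadratic, it also has $O(1/\eta)$ choices for $\nu_j$.
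\item[-] A factor in $S$ has $O(1)$ choices for $\sigma_j$, and $O((\sigma_j+\nu_j)/w_j)=O(1/d_j)$ choices for $\nu_j$.
\item[-] Suppose $j\in S$ and the interval of $\nu_{j^*}$ has been chosen. Its length is $O(w_{j^*})=O(d_j)$, so $\nu_j$ is confined to an interval of length $O(d_j)$. The type also confines it to an interval of length $O(\sigma_j+\nu_j)$. Thus there are only $O(1)$ choices for $\nu_j$.
\end{itemize}
Starting in $S$, the map $j\mapsto j^*$ either leaves $S$ or reaches a twin contained in $S$. So the factor $1/d_j$ is needed only once for each such twin.

If $\gamma=1/2$, we apply Lemma \ref{local}(i) to one polynomial of the type in each box. If $\gamma=1$, we first refine the step of $\nu_j$ from order $w_j$ to order $h_j$, and then apply Lemma \ref{local}(ii). Either way, the type is covered by $O(W)$ sets of the required kind, where
\begin{equation}\label{W}
W=\prod_{j\notin S}\eta^{-\deg f_j}\ \prod_{j\in S}\Lambda_j^\gamma\prod_{\text{twins }(j,l)\text{ in }S}\frac1{D_{jl}}
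\end{equation}
is evaluated at any polynomial of the type.

\emph{Estimate of $W$.} Give a quadratic factor the allowance $(\eta/\eps)^\gamma$ if its rank is at most $q$, the allowance $1$ if its rank is $q+1$, and the allowance $\eta^{-2}$ otherwise. We show that, up to constants, the allowances bound the contributions to (\ref{W}). Since $w_j\le d_j$ and $u_l\le\eta$, we always have
\begin{equation}\label{crude}
\Lambda_j\lesssim\eta/\sigma_j\lesssim\eta/\eps\qquad(j\in S).
\end{equation}

A quadratic factor outside $S$ has $e_j>\eta$. Its rank exceeds $q+1$, and it contributes $\eta^{-2}$.

Let $j\in S$ belong to no twin contained in $S$. Then $j$ is not the second member of a twin, so $e_j=\sigma_j$. If its rank is at most $q$, we use (\ref{crude}). Otherwise $\sigma_j=\eta$, and $\Lambda_j\lesssim1$.

Now let $(j,l)$ be a twin in $S$, and put $e=e_l$. The definition of $\Lambda$ gives
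\[
\sigma_j\Lambda_j,\ \sigma_l\Lambda_l\lesssim\sigma_l+\eta d/D\lesssim\sigma_l(1+\eta/e).
\]
By Lemma \ref{margin}, $\sigma_jdD\gtrsim\eps$. As $2\gamma\ge1$, the contribution of the twin is
\begin{equation}\label{twin}
\frac{(\Lambda_j\Lambda_l)^\gamma}{d}\lesssim\Big(\frac{\Lambda_j\Lambda_l}{d^2}\Big)^{\gamma}
\lesssim\Big(\frac{e(1+\eta/e)^2}{\sigma_jdD}\Big)^{\gamma}
\lesssim\Big(\frac{(e+\eta)^2}{e\,\eps}\Big)^{\gamma}.
\end{equation}
There are four cases.
\begin{itemize}
\item[-] The rank of $l$ is at most $q$. Then $\eps\lesssim e\le\eta$, and (\ref{twin}) is $O((\eta/\eps)^{2\gamma})$.
\item[-] The rank of $l$ is $q+1$. Then $e=\eta$, and (\ref{twin}) is $O((\eta/\eps)^{\gamma})$.
\item[-] The rank of $l$ exceeds $q+1$, and that of $j$ is at most $q$. Then $\eta\le e\le1$, and (\ref{twin}) is $O(\eps^{-\gamma})=O((\eta/\eps)^\gamma\eta^{-2})$.
\item[-] The rank of $j$ exceeds $q$. Then $\sigma_j=\sigma_l=\eta\le d$. By (\ref{crude}) the contribution is $O(1/\eta)=O(\eta^{-2})$.
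\end{itemize}
In each case the contribution is bounded by the product of the two allowances.

If there are at most $q$ quadratic factors, then $\eta=1$ and $W\lesssim\eps^{-\gamma q}$. Otherwise, including $\eta^{-1}$ for each linear factor and using (\ref{q}), we get
\[
W\lesssim(\eta/\eps)^{\gamma q}\,\eta^{-(n-2q-2)}=\eps^{-\gamma q}\,\eta^{(2+\gamma)q+2-n}\le\eps^{-\gamma q}.
\]
Summing over the types completes the proof.
\end{proof}

\section{Lower bounds for coverings of $\He$}

Keep $\gamma$ and $q$ as in (\ref{q}), and put $p=n-2q$, so that $p\ge\gamma q>0$. Let $B\subset\mathcal{H}^p$ be a small closed ball centred at $(s+\frac12)^p$. Let $I_1,\dots,I_n\subset(0,1)$ be small disjoint closed intervals around $n$ fixed points. Consider the polynomials
\begin{equation}\label{family}
a(s)=b(s)\prod_{j=1}^q(s^2+\delta s+y_j^2),\qquad(b,y)\in V=B\times I_1\times\dots\times I_q .
\end{equation}
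The ball and the intervals depend only on $n$. We take them so small that, for small $\delta$, all roots lie in the unit disc, and there are fixed complex numbers $c_j\ne0$ with
\begin{equation}\label{g}
|g_j(i\omega)-c_j|\le\frac{|c_j|}{10}\quad(\omega\in I_j),\qquad\text{where }g_j(s)=\frac{a(s)}{s^2+\delta s+y_j^2}.
\end{equation}
Since $|a(i\omega)|\gtrsim\delta(1+|\omega|)^n$, all polynomials (\ref{family}) belong to $\He$ when $\delta$ is a suitable constant multiple of $\eps$. We fix this $\delta$ and identify $a$ with $(b,y)$. We shall bound the measure of the part of $V$ that a single set can cover.

\begin{lemma}\label{trans}
Let $T\subset\{1,\dots,n\}$ have at most $p$ elements. For $j\in T$ let $\omega_j\in I_j$, and let $G_j\subset\mathbb{R}$ be a Borel set. Then
\[
\big|\{b\in B:\ \theta_b(\omega_j)\in G_j\text{ for all }j\in T\}\big|\lesssim\prod_{j\in T}|G_j| .
\]
\end{lemma}

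\begin{proof}
Phases are bounded, so we may enlarge $T$ to exactly $p$ elements. Suppose that $v$ is real, $\deg v<p$, and $v(i\omega_j)/b(i\omega_j)$ is real for all $j\in T$. The polynomial $v(s)b(-s)-v(-s)b(s)$ has degree less than $2p$ and vanishes at the $2p$ points $\pm i\omega_j$, so it is zero. As $b(s)$ and $b(-s)$ are coprime, $v=0$.

Taking $v=b'-b$ shows that the map $b\mapsto(\theta_b(\omega_j))_{j\in T}$ is injective. Its derivative in the direction $v$ is $\big(\im\frac{v(i\omega_j)}{b(i\omega_j)}\big)_{j\in T}$, so its Jacobian does not vanish. By compactness the Jacobian is bounded away from zero, uniformly in $b$ and the $\omega_j$. The change of variables formula gives the result.
\end{proof}

We need two classical inequalities. Markov's inequality \cite{BE} states that a real polynomial $F$ of degree at most $k$ satisfies $\max|F'|\le(2k^2/r)\max|F|$ on any interval of length $r$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that a nonzero real polynomial $\mu$ of degree at most $n$ on a convex body $V\subset\mathbb{R}^k$ satisfies
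\begin{equation}\label{remez}
\big|\{x\in V:\ |\mu(x)|\le t\max_V|\mu|\}\big|\le4k\,t^{1/n}|V| .
\end{equation}
The subdivision by barycentric coordinates in the next proof is familiar from cap coverings of polytopes; compare \cite{BL}.

\begin{theorem}\label{lowP}
For small $\eps$ we have $P_n(\eps)\gtrsim L^{-n-1}\eps^{-\lfloor n/3\rfloor}$.
\end{theorem}

\begin{proof}
Here $q=\lfloor n/3\rfloor\le p$. Let $\mathcal{P}$ be a pyramid with stable interior. We show that it covers a part of $V$ of measure $O(\delta^qL^{n+1})$.

\emph{Subdivision of $\mathcal{P}$.} The barycentric coordinates $\mu_0,\dots,\mu_n$ of (\ref{family}) with respect to $\mathcal{P}$ are polynomials in $(b,y)$ of degree at most $2q+1\le n$. None of them is identically zero. Indeed, the linear span of the family contains $s^k(s^2+\delta s)^l$ for all $k\le p$ and $l\le q$, and hence all polynomials of degree at most $n$.

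Apply (\ref{remez}) with $t=\delta^{nq}$. Apart from a set of measure $O(\delta^q)$, the covered part of $V$ lies in $O(L^{n+1})$ compact sets
\[
Z=\{a\in V:\ m_k\le\mu_k(a)\le\tfrac{21}{20}m_k,\ k=0,\dots,n\},\qquad m_k>0 .
\]
It suffices to prove $|Z|\lesssim\delta^q$. For $a,a',a^+,a^-\in Z$, the polynomials
\begin{equation}\label{extra}
a+t(a-a')+t'(a^+-a^-),\qquad|t|\le1,\ |t'|\le15,
\end{equation}
have positive barycentric coordinates, and are therefore stable.

We claim that for each $j\le q$ the compact plane set
\[
\Gamma_j=\{(y_j,\theta_b(y_j)):\ (b,y)\in Z\}
\]
has area $O(\delta)$. Given this, apply Lemma \ref{trans} for each fixed $y$, with $\omega_j=y_j$ and with $G_j$ the section of $\Gamma_j$ over $y_j$. Integration over $y$ gives $|Z|\lesssim\prod_j|\Gamma_j|\lesssim\delta^q$.

\emph{Area of $\Gamma_j$.} Let $a^-,a^+\in Z$ have the least and greatest values $y_-,y_+$ of $y_j$. Put $X=y_+^2-y_-^2$ and $v=a^+-a^-$. We may assume $X\ge\delta$, since otherwise the claim is immediate. For $\omega\in[y_-,y_+]$ we have
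\[
v(i\omega)=Xg_j^+(i\omega)+(y_-^2-\omega^2+i\delta\omega)\big(g_j^+(i\omega)-g_j^-(i\omega)\big).
\]
By (\ref{g}), on this interval
\[
\tfrac12X|c_j|\le|v(i\omega)|\le\tfrac32X|c_j|,\qquad|a(i\omega)|\le5|v(i\omega)|\quad(a\in Z).
\]
Consider $F_a(\omega)=\im\big(a(i\omega)\overline{v(i\omega)}\big)$, a real polynomial of degree at most $2n$. If $F_a+t(F_a-F_{a'})$ vanished at some $\omega\in[y_-,y_+]$ with $|t|\le1$, one of the polynomials (\ref{extra}) would vanish at $i\omega$. This is impossible, so
\begin{equation}\label{harnack}
0<F_{a'}/F_a<2\qquad\text{on }[y_-,y_+],\quad\text{for all }a,a'\in Z .
\end{equation}

At its own frequency $y_j$, each $a\in Z$ satisfies $|F_a(y_j)|\lesssim\delta X$. By (\ref{harnack}), all these frequencies lie in
\[
E=\{\omega\in[y_-,y_+]:\ |F_{a^-}(\omega)|\le C\delta X\}
\]
for a suitable $C$. This set has $O(1)$ components, and those that are points contribute no area. Take a component of length $r>0$, and note that $r\lesssim X$. By (\ref{harnack}) and Markov's inequality, $|F_a'|\lesssim\delta X/r$ on it for every $a\in Z$.

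On the other hand, put $G(\omega)=g_j(i\omega)\overline{v(i\omega)}$. Then
\[
F_a=(y_j^2-\omega^2)\im G+\delta\omega\re G,\qquad F_a'(y_j)=-2y_j\im G(y_j)+O(\delta).
\]
We have $|G(y_j)|\gtrsim X$, and $\arg g_j(iy_j)=\theta_b(y_j)+O(\delta)$ modulo $\pi$. If $y_j$ lies in our component, it follows that
\[
\big|\sin\big(\theta_b(y_j)-\arg v(iy_j)\big)\big|\lesssim\delta/r .
\]
The polynomial $v$ is the same for all $a\in Z$. Hence the sections of $\Gamma_j$ over this component have measure $O(\delta/r)$, and the area over it is $O(\delta)$. This proves the claim.
\end{proof}

A general convex set has no such subdivision, and we use only the stability of its segments.

\begin{theorem}\label{lowK}
Let $q=\lfloor2n/5\rfloor$. For small $\eps$ we have $K_n(\eps)\gtrsim L^{-q}\eps^{-q/2}$.
\end{theorem}

\begin{proof}
Here $q\le2p$. Let $Z\subset V$ be the compact set covered by the closure of a stable convex set. We show that $|Z|\lesssim\delta^{q/2}L^q$.

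For each $b$ occurring in $Z$, let $J_j(b)$ be the smallest interval containing $\{y_j:(b,y)\in Z\}$, and let $\ell_j(b)$ be its length. Put $\ell_j(b)=0$ for other $b$. The functions $\ell_j$ are upper semicontinuous, and
\begin{equation}\label{int}
|Z|\le\int_B\ell_1(b)\cdots\ell_q(b)\,db .
\end{equation}

\emph{Long intervals.} Let $0<\lambda\le1$. Suppose that $\omega$ lies in both $J_j(b)$ and $J_j(b')$, at distance at least $\lambda/3$ from their ends. Choose $(b,y)\in Z$ with $y_j$ the left end of $J_j(b)$, and $(b',y')\in Z$ with $y'_j$ the right end of $J_j(b')$. At $\omega$, the $j$th quadratic factors of these two polynomials have phases $\pi-O(\delta/\lambda)$ and $O(\delta/\lambda)$. The phases of their other corresponding quadratic factors differ by $O(\delta)$. Lemma \ref{phase}(ii) gives $\theta_b(\omega)-\theta_{b'}(\omega)\le C\delta/\lambda$. Interchanging $b$ and $b'$, we obtain
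\[
|\theta_b(\omega)-\theta_{b'}(\omega)|\lesssim\delta/\lambda .
\]
Let $\omega$ run through a grid of step $\lambda/3$ in $I_j$. We see that $\{b:\ell_j(b)\ge\lambda\}$ is covered by $O(1/\lambda)$ sets of the form $\{b:\theta_b(\omega)\in G\}$, where $G$ is an interval of length $O(\delta/\lambda)$.

\emph{Estimate of the integral.} Split $B$ into $O(L^q)$ classes, indexed by numbers $\lambda_1,\dots,\lambda_q\le1$ of the form $2^k\sqrt\delta$ with $k\ge0$. In a class, $\ell_j<2\lambda_j$, and also $\ell_j\ge\lambda_j$ unless $\lambda_j=\sqrt\delta$. By Lemma \ref{trans}, the measure $M$ of a class satisfies
\[
M\lesssim\prod_{j\in T}\frac{\delta}{\lambda_j^2}
\]
for every $T\subset\{1,\dots,q\}$ with at most $p$ elements. The indices with $\lambda_j=\sqrt\delta$ can be included because their factors equal $1$.

Since $q\le2p$, we can divide $\{1,\dots,q\}$ into two such sets. Multiplying the two bounds gives $M^2\lesssim\delta^q/(\lambda_1\cdots\lambda_q)^2$. So each class contributes $O(\delta^{q/2})$ to (\ref{int}), and $|Z|\lesssim\delta^{q/2}L^q$.
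\end{proof}

Theorems \ref{upper}, \ref{lowP} and \ref{lowK} together give (\ref{main}).

\end{document}
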